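# On Bounded Regret for Bandits with a Known Optimal Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows the best achievable mean reward, but not the arm that achieves it, can keep its cumulative regret bounded forever. This has been known since 1984, but the optimal size of the bound has remained open. In this paper, we determine it up to universal constants. Let $H$ be the sum of the inverse gaps, $\mathrm{Ent}$ the entropy of the shares of $H$ across dyadic scales, and $m$ the number of optimal arms. We prove that every Gaussian instance, with its arms in random order, forces regret $\Omega(H(1+\mathrm{Ent})/m)$, even on an agent that is told the list of gaps. We then give an algorithm that attains this bound from the optimal mean alone, up to one additive term. With a unique optimal arm, that term is $\Delta_{\min}^{-1}\log\log\Delta_{\min}^{-1}$, and we show that it is unavoidable at almost all scales. In particular, regret $O(H)$ is impossible in general, and the worst excess factor over $K$-armed instances with a known list of gaps is $\Theta(\log\log K)$.

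## 1 Introduction

In the multi-armed bandit problem, an agent repeatedly selects one of $K$ arms and tries to earn nearly as much as the best arm would. Without prior knowledge, its regret grows logarithmically in time (Lai and Robbins, 1985), because a neglected arm could always be better than the current favorite.

Knowing the optimal mean $\mu^\star$ removes this obstacle, since an arm can then be judged from its own rewards. Lai and Robbins (1984a,b) showed that the regret can be bounded uniformly in time. Bubeck, Perchet and Rigollet (2013, Sec. 1.2) identified the exact dependence of this bound on the parameters as a main problem left open by those works, and solved it for two arms with a known gap.

Existing bounds for $K$ arms carry a logarithmic factor for each gap $\Delta_i$. Given also a lower bound $\varepsilon$ on the positive gaps, Bubeck and Liu (2013) obtain $O(\sum_i\Delta_i^{-1}\log(e\Delta_i/\varepsilon))$. Given only $\mu^\star$, Garivier, Ménard and Stoltz (2019) obtain $O(\sum_i\Delta_i^{-1}\log(e/\Delta_i))$. A logarithmic lower bound for the latter setting was claimed by Bubeck et al. (2013, Thm. 8), but its proof was withdrawn in an erratum.

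Two answers suggest themselves. Extrapolating from two arms gives $H=\sum_i\Delta_i^{-1}$. Applying a classical test of power one to each arm gives $\sum_i\Delta_i^{-1}\log\log\Delta_i^{-1}$. We show that the first is too small and the second is too large.

**Example. (Recovering a lost configuration)** A plant knows the yield of its production line under the correct setting, and must find that setting among $K=2^L$ candidates. In one scenario, all wrong settings lose the same amount. In another, half of the settings lose $1$, a quarter lose $1/2$, an eighth lose $1/4$, and so on. Choose the common loss in the first scenario so that both have the same $H$, and tell the plant the list of losses. The optimal regret is then $\Theta(H)$ in the first scenario and $\Theta(H\log L)$ in the second. In the second scenario the correct setting can be mistaken for a wrong one at $L$ different sample sizes, so each rejection needs more evidence.

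**Contributions.** We characterize bounded regret through a version of the *gap entropy* that Chen and Li (2016) introduced for best-arm identification. (1) We prove a lower bound at every Gaussian instance, including instances with several optimal arms, for policies that know the gaps up to a permutation. (2) We quantify the additional cost of not knowing the scale of the smallest gaps. (3) We give an algorithm that matches both bounds by learning from rejected arms how to divide its error probability among scales.

## 2 Preliminaries

Boldface letters denote sets, $\log$ is the natural logarithm, and $x^+=\max\{x,0\}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

**Bandit instances.** An instance $\nu$ has $K$ arms. Arm $i$ produces independent, identically distributed, 1-sub-Gaussian rewards with mean $\mu_i$. Its gap is $\Delta_i=\mu^\star-\mu_i\in[0,1]$, where $\mu^\star=\max_i\mu_i$. The instance is *Gaussian* if the rewards are $\mathcal N(\mu_i,1)$. We write $m$ for the number of optimal arms and $\mathbf S$ for the set of suboptimal arms. Gap-dependent bounds are stated for $\mathbf S\ne\emptyset$.

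**Scales.** The *scale* of $\Delta\in(0,1]$ is $\kappa(\Delta)=\lceil\log_2(1/\Delta)\rceil$. With $\kappa_i=\kappa(\Delta_i)$, we have $2^{-\kappa_i}\le\Delta_i<2^{1-\kappa_i}$. Let $\mathbf G_k=\{i\in\mathbf S:\kappa_i=k\}$.

**Weighted entropy.** For a nonnegative sequence $x=(x_k)_{k\ge0}$ with finite sum $|x|$, let $\phi(x)=\sum_kx_k\log(e|x|/x_k)$, omitting zero terms. A *budget* is a positive sequence with sum at most one. Gibbs' inequality gives
$$\phi(x)\le\sum_kx_k\log(e/q_k)\qquad\text{for every budget }q.\tag{1}$$

Related works are discussed in Appendix A, and all proofs are in Appendices B–E.

## 3 Bandits with a Known Optimal Mean

The agent is given $\mu^\star$ and follows a possibly randomized policy $\pi$. Let $N_i(T)$ be the number of pulls of arm $i$ in the first $T$ rounds, and let $N_i=\lim_{T\to\infty}N_i(T)$.

**Definition 1 (Total regret).** The regret at time $T$ is $R_T(\pi,\nu)=\sum_{i\in\mathbf S}\Delta_i\,\mathbb EN_i(T)$, and the *total regret* is $R(\pi,\nu)=\sup_TR_T(\pi,\nu)$. We write $\bar R(\pi,\nu)$ for its average over the $K!$ orderings of the arms.

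Lower bounds are stated for $\bar R$, since a policy could otherwise just name the optimal arm. They therefore also hold for the worst ordering.

**Definition 2 (Entropic complexity).** Let $H_k=\sum_{i\in\mathbf G_k}1/\Delta_i$ and $H=\sum_kH_k$. The *entropic complexity* of $\nu$ is
$$\Phi=\sum_kH_k\log\frac{eH}{H_k}=H(1+\mathrm{Ent}),$$
where $\mathrm{Ent}$ is the Shannon entropy of $(H_k/H)_k$.

**Definition 3 (Adaptation cost).** Let $\mathbf S_m$ consist of the $\min\{m,|\mathbf S|\}$ suboptimal arms with the smallest gaps. For a guess $\varepsilon\in(0,1]$, the *adaptation cost* is
$$\Lambda_\varepsilon=\sum_{i\in\mathbf S_m}\frac{\log\bigl(2+|\log_2(\Delta_i/\varepsilon)|\bigr)}{\Delta_i}.$$

When the optimal arm is unique, this sum has a single term.

### 3.1 Regret under Known Gaps

Consider the second scenario of the example. The agent must sample many of the arms with very small gaps for a long time, because they resemble the optimal arm. Along the way, these arms occasionally resemble arms with much larger gaps. An agent that continues with the former must therefore also continue with the latter. Making this comparison at many scales at once yields the following bound.

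**Theorem 1 (Instance-wise lower bound).** *For every Gaussian instance $\nu$ and every policy $\pi$,*
$$\bar R(\pi,\nu)\ge c\,\frac{\Phi}{m}.$$

The policy may be designed for $\nu$, and nothing is assumed about its behavior on other instances.

### 3.2 Regret under an Unknown Scale

A policy that must handle many instances pays more. Fix $m,r\ge1$ and any collection of further arms with positive gaps. For $k\in\{0,1,\dots,\infty\}$, let $\nu^k$ be the Gaussian instance with $m$ arms of gap $0$, $r$ arms of gap $2^{-k}$, and the further arms.

**Theorem 2 (Adaptation lower bound).** *Let $\beta=r/(m+r)$, and suppose $\bar R(\pi,\nu^\infty)<\infty$. Every set $\mathbf K$ of $L\ge400\beta^{-4}$ nonnegative integers satisfies*
$$\frac1L\sum_{k\in\mathbf K}2^{-k}\,\bar R(\pi,\nu^k)\ge\frac\beta4\log L.$$

Taking $L=\lceil\sqrt n\rceil$ shows that, for large $n$, all but at most $\sqrt n$ scales $k\le n$ satisfy $\bar R(\pi,\nu^k)\ge(\beta/8)2^k\log n$. This matches the order of $\Lambda_1/m$ on $\nu^k$ as $k\to\infty$. Applying the theorem to the gaps just above $\varepsilon$ shows that the factor $\log\log(\Delta/\varepsilon)$ is needed even when $\varepsilon$ is a known lower bound on the positive gaps.

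## 4 Learning the Error Budget from Rejected Arms

Our algorithm draws an arm at random and plays it until its rewards fall too far below $\mu^\star$. An optimal arm has a constant chance of being played forever. The main design question is how to divide the probability of rejecting it among the scales.

### 4.1 Testing a Single Arm

Given a budget $p$, define
$$\delta_k=\frac16\sum_{j=0}^k2^{j-k}p_j,\qquad\ell_k=\log(1/\delta_k),\qquad n_k=\lceil8\cdot4^k\ell_k\rceil.\tag{2}$$

A *trial* of an arm passes through levels $k=0,1,2,\dots$. At level $k$, it pulls the arm up to $n_k$ times and tracks the deficit $D_n=\sum_{t=1}^n(\mu^\star-X_t)$ of the rewards $X_t$ received in that level. As soon as $D_n>2^{-k-1}n_k$, the arm is *rejected* and the trial ends. If this does not happen within $n_k$ pulls, the trial enters level $k+1$.

**Proposition 1 (Single trial).** *A trial with budget $p$ has the following properties.*

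*(i) An optimal arm is rejected with probability at most $1/3$.*

*(ii) An arm $i\in\mathbf S$ enters level $k$ with probability at most $2\cdot4^{-(k-\kappa_i)^+}$.*

*(iii) The expected regret of a trial of $i\in\mathbf S$ is at most*
$$54\sum_{k\le\kappa_i}P(\text{level }k\text{ is entered})\,2^k\log(6/p_k).$$

This suggests taking $p_k$ close to $H_k/H$. A smoothed version of that choice is the budget
$$q_k=\frac13\sum_j2^{-|k-j|}\,\frac{H_j}{H}.\tag{3}$$

### 4.2 Sequential Testing Algorithm with Learned Budgets

Since $q$ is unknown, we estimate it from the number $c_k$ of past trials that entered level $k$, weighted by $2^k$. This estimate is fragile: one false rejection of an optimal arm at a deep level can outweigh all other trials. Subtracting the number of false rejections from every counter would repair it. That number is also unknown, so the algorithm mixes over all its possible values.

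> **Algorithm 1: Entropy-adaptive Sequential Testing (entST)**
>
> **Input:** the optimal mean $\mu^\star$; a prior budget $a$.
>
> 1. Set $c_k\leftarrow0$ for all $k\ge0$.
> 2. For each integer $u\ge0$, let $w^u_k=2^k(c_k-u)^+$. Set
> $$p_k=\frac{a_k}2+\frac12\sum_{u:\,w^u\ne0}2^{-u-1}\,\frac{w^u_k}{|w^u|}.$$
> 3. Draw one of the $K$ arms uniformly, and run a trial of it with budget $p$.
> 4. If the arm is rejected at level $k$, increase $c_0,\dots,c_k$ by one and return to Step 2.

The sum in Step 2 is finite, and $p$ is always a budget.

**Theorem 3 (Regret bound).** *The following hold for every instance $\nu$.*

*(i) For any $\varepsilon\in(0,1]$, entST with prior $a_k=\frac13(1+|k-\kappa(\varepsilon)|)^{-2}$ has total regret*
$$R\le C\,\frac{\Phi+\Lambda_\varepsilon}{m}.$$

*(ii) With the prior $a=q$ of Eq. (3), it has total regret $R\le C\,\Phi/m$.*

In part (i), $\varepsilon$ need not be a valid lower bound on the gaps. In particular, the choice $\varepsilon=1$ uses no knowledge beyond $\mu^\star$. Combining part (ii) with Theorem 1 gives the following.

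**Corollary 1.** *Every Gaussian instance satisfies $c\,\Phi/m\le\inf_\pi\bar R(\pi,\nu)\le C\,\Phi/m$.*

## 5 Worked Instances

We now evaluate the bounds on three Gaussian families with $m=1$. The calculations are in Appendix E.

**Instance 1 (Equal gaps).** Let all $K-1$ suboptimal arms have gap $\Delta$. Knowing only $\mu^\star$, entST has total regret
$$O\!\left(\frac{K+\log(2+\log_2(1/\Delta))}{\Delta}\right),$$
compared with $O(K\Delta^{-1}\log(e/\Delta))$ in Garivier et al. (2019). The iterated logarithm is paid once, whatever the number of arms.

**Instance 2 (Staircase).** Let $K=2^L$, with $2^{L-1-k}$ arms of gap $2^{-k}$ for $0\le k<L$. Each of these scales has $H_k=2^{L-1}$, so $\Phi=H(1+\log L)$. Up to constants, this is the largest possible ratio $\Phi/H$.

**Corollary 2.** *The supremum of $\inf_\pi\bar R(\pi,\nu)/H$ over Gaussian instances with at most $K$ arms is $\Theta(\log\log K)$.*

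**Instance 3 (Two arms).** Bubeck et al. (2013, Thm. 8) claimed that the rescaled regret $\Delta R_T$ must be of order at least $\log T$ for some gap $\Delta$. That statement is false, and the correct order is as follows.

**Corollary 3.** *Over two-armed Gaussian instances with a known optimal mean and gap $\Delta\in(0,1]$,*
$$\inf_\pi\sup_\nu\ \Delta\,R_T(\pi,\nu)=\Theta(\log\log T).$$

## 6 Conclusion

We determined how bounded regret depends on the gaps when the optimal mean is known. If the gaps are known up to a permutation, the optimal total regret has order $H(1+\mathrm{Ent})/m$ at every Gaussian instance. If they are unknown, a single algorithm attains this order plus an iterated-logarithmic cost on the smallest gaps. No policy with bounded regret avoids that cost on more than a vanishing fraction of scales.

## A Related Works

**Sequential testing.** Obtaining bounded regret from sequential tests goes back to Lai and Robbins (1984a,b). Repeated tests of randomly drawn arms also appear in the search for a biased coin (Jamieson et al., 2016). Farrell (1964) showed that an iterated logarithm is necessary for testing the sign of a mean, and Chen and Li (2015) proved a version for almost all scales. Theorem 2 is a regret counterpart of these two results.

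**Gap entropy.** Chen and Li (2016) defined gap entropy with weights $\Delta_i^{-2}$. They conjectured that it governs best-arm identification up to an additive two-arm term. The form of our bounds, and the allocation of error probability in proportion to the weight of a scale, come from this line of work. Chen, Li and Qiao (2017) proved an upper bound with an extra polylogarithmic factor on the additive term. They also proved a lower bound for monotone algorithms on instances with dyadic gaps. Those results concern sample complexity, with correctness required on all instances. Theorem 1 concerns regret and allows the policy to know every mean up to a permutation, so its proof cannot rely on the policy's performance under a different list of gaps.

**Proof techniques.** Exchanging two arms under a symmetric policy is used by Simchowitz et al. (2017) and Garivier et al. (2019). Averaging nearly orthogonal likelihood ratios is standard in adaptive testing (Spokoiny, 1996). We combine the two through a matrix of likelihood ratios whose row and column averages both concentrate. The counting argument in Appendix D.2 follows the analysis of frequency-based universal codes (Krichevsky and Trofimov, 1981).

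## B Background

**Concentration.** Let $D_n$ be a sum of $n$ independent 1-sub-Gaussian variables with common mean $\Delta$, and let $b>0$. The maximal and ordinary Chernoff inequalities give
$$P\Bigl(\max_{t\le n}D_t>b\Bigr)\le e^{-b^2/(2n)}\ \text{ if }\Delta\le0,\qquad P(D_n\le n\Delta/2)\le e^{-n\Delta^2/8}\ \text{ if }\Delta>0.\tag{4}$$

**Symmetric procedures.** We attach an independent stream of rewards to each arm, and each pull reads the next entry. A *procedure* is a policy that is allowed to stop. It is *symmetric* if, for fixed streams, exchanging two streams changes the law of the pull sequence only by exchanging the two labels. Preceding $\pi$ by a uniformly random relabeling gives a symmetric policy $\pi^{\mathrm{sym}}$ with $R(\pi^{\mathrm{sym}},\nu)=\bar R(\pi,\nu)$.

For an integer $s\ge0$, let $\{i\prec_sj\}$ be the event that arm $i$ is selected for the $(s+1)$-th time while arm $j$ has been selected at most $s$ times. Then
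$$\mathbb I\{N_i>s\}\le\mathbb I\{i\prec_sj\}+\mathbb I\{j\prec_si\},\qquad\mathbb I\{j\prec_si\}\le\mathbb I\{N_j>s\}.\tag{5}$$

**Lemma 1 (Exchanging two arms).** *Fix a symmetric procedure, an instance, arms $i\ne j$ and $s\ge0$. There is a $[0,1]$-valued function $f$ such that, given the first $s$ rewards $x$ of $i$ and $y$ of $j$, the events $i\prec_sj$ and $j\prec_si$ have probabilities $f(x,y)$ and $f(y,x)$, respectively.*

*Proof.* Both events are decided without reading entry $s+1$ of either stream. Define $f(x,y)$ by integrating the indicator of the first event over the other streams and the internal randomness. By symmetry, exchanging the two streams exchanges the two events. ∎

**Lemma 2 (Averaging across scales).** *Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and let $\Delta_1,\dots,\Delta_n\in(0,1]$ have distinct scales. Put $\ell=\frac12\log n$ and $s_j=\lfloor\ell/\Delta_j^2\rfloor$. For $d_j\in[0,\Delta_j]$, let*
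$$\rho_j=\exp\Bigl(-d_j\sum_{t\le s_j}\xi_t-\frac{s_jd_j^2}2\Bigr)$$
*be the likelihood ratio that lowers the means of the first $s_j$ variables by $d_j$. Then*
$$\mathbb E\rho_j=1,\qquad\operatorname{Var}\rho_j\le\sqrt n,\qquad\mathbb E\Bigl|\frac1n\sum_j\rho_j-1\Bigr|\le\sqrt5\,n^{-1/4}.$$

*Proof.* The first claim is the Gaussian moment formula. For $\Delta_{j'}\le\Delta_j$, the same formula and convexity give
$$\operatorname{Cov}(\rho_j,\rho_{j'})=e^{d_jd_{j'}\min\{s_j,s_{j'}\}}-1\le e^{\ell\Delta_{j'}/\Delta_j}-1\le\sqrt n\,\frac{\Delta_{j'}}{\Delta_j}.$$
If the scales differ by $v\ge1$, the last ratio is at most $2^{1-v}$. Each row of the covariance matrix therefore sums to at most $5\sqrt n$. The average has variance at most $5/\sqrt n$, and Cauchy–Schwarz completes the proof. ∎

## C Regret Lower Bounds

### C.1 A Unique Optimal Arm

In this subsection, the instance is Gaussian with a unique optimal arm $o$. We consider a symmetric procedure satisfying
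$$P(N_o>\Delta_{\min}^{-2})\ge3/4,\qquad\text{where }\Delta_{\min}=\min_{i\in\mathbf S}\Delta_i.\tag{6}$$

**Lemma 3.** *Every $i\in\mathbf S$ satisfies $P(N_i>1/(8\Delta_i^2))\ge1/4$. In particular, $\Delta_i\,\mathbb EN_i\ge1/(32\Delta_i)$.*

*Proof.* Let $s=\lfloor1/(8\Delta_i^2)\rfloor$, and let $X$ and $Y$ be the first $s$ rewards of $o$ and $i$. The Kullback–Leibler divergence between the laws of $(X,Y)$ and $(Y,X)$ is $s\Delta_i^2\le1/8$. Pinsker's inequality and Lemma 1 give $P(o\prec_si)\le P(i\prec_so)+1/4$. By Eqs. (5) and (6),
$$3/4\le P(N_o>s)\le2P(N_i>s)+1/4.$$
Since $N_i$ is an integer or infinite, $N_i>s$ implies $N_i>1/(8\Delta_i^2)$. ∎

The next lemma gains a logarithmic factor whenever many scales have similar weights. It counts only the regret incurred at those scales, so it can be summed over disjoint sets of scales.

**Lemma 4 (Scales of similar weight).** *Let $\mathbf K$ be a set of $L\ge1$ scales with $H_k\in(h,2h]$ for all $k\in\mathbf K$, where $h>0$. Then*
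$$\sum_{k\in\mathbf K}\sum_{j\in\mathbf G_k}\Delta_j\,\mathbb EN_j\ge c\,(1+\log L)\sum_{k\in\mathbf K}H_k.$$

*Proof.* Lemma 3 covers all $L$ below any fixed universal constant, so assume that $L$ is large. Write the scales as $k_1<\dots<k_L$. Put $n=\lfloor L/3\rfloor$, $\ell=\frac12\log n$ and $s_j=\lfloor\ell/\Delta_j^2\rfloor$.

*Step 1: a pool of arms with small gaps.* Let $\mathbf P=\mathbf G_{k_{2n}}$. Since $\mathbf G_{k_L}$ is nonempty, $2h\ge H_{k_L}>2^{k_L-1}$. Hence
$$|\mathbf P|\ge2^{-k_{2n}}H_{k_{2n}}>2^{k_L-k_{2n}-2}\ge2^{n-2}.$$

From each of $\mathbf G_{k_1},\dots,\mathbf G_{k_n}$, select an arm $j$ minimizing $P(N_j>s_j)$. Call the set of these $n$ arms $\mathbf J$. For $i\in\mathbf P$ and $j\in\mathbf J$ we have $\Delta_j/\Delta_i\ge2^{n-1}$, so $s_j\le1/(8\Delta_i^2)$ for large $n$. Thus the event $E_i=\{N_i>1/(8\Delta_i^2)\}$ implies $N_i>s_j$ for all $j\in\mathbf J$. By Lemma 3, $P(E_i)\ge1/4$.

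*Step 2: comparing one pair.* Let $\rho_{ij}$ be the likelihood ratio that lowers the means of the first $s_j$ rewards of arm $i$ by $\Delta_j-\Delta_i$. Under the measure with density $\rho_{ij}$, the first $s_j$ rewards of $i$ and of $j$ are independent and have the same law. Lemma 1 shows that $i\prec_{s_j}j$ and $j\prec_{s_j}i$ are equally likely under this measure. Eq. (5) then gives
$$\mathbb E[\rho_{ij}\,\mathbb I\{E_i\}]\le2\,\mathbb E[\rho_{ij}\,\mathbb I\{N_j>s_j\}].\tag{7}$$

*Step 3: averaging over both indices.* We average Eq. (7) over $\mathbf P\times\mathbf J$. On the left, the event does not depend on $j$. Averaging first over $j$ and applying Lemma 2 to the centered stream of arm $i$ shows that the left side is at least $1/4-\sqrt5\,n^{-1/4}$.

On the right, the event does not depend on $i$. For fixed $j$, the variables $(\rho_{ij})_{i\in\mathbf P}$ are independent, with mean one and variance at most $\sqrt n$. Their average is therefore within $n^{1/4}|\mathbf P|^{-1/2}$ of one in $L^1$. Consequently,
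$$\frac14-\sqrt5\,n^{-1/4}\le\frac2n\sum_{j\in\mathbf J}P(N_j>s_j)+2n^{1/4}\,2^{-(n-2)/2}.$$
For $n$ above a universal constant, this yields $\sum_{j\in\mathbf J}P(N_j>s_j)\ge n/16$.

Every suboptimal arm satisfies $\Delta_j\mathbb EN_j\ge(\ell/\Delta_j)P(N_j>s_j)$. The arms of $\mathbf J$ minimize this probability within their groups, and each group has weight above $h$. The regret on $\mathbf G_{k_1},\dots,\mathbf G_{k_n}$ is thus at least $\ell hn/16$. Since $\sum_{k\in\mathbf K}H_k\le2hL$, the claim follows. ∎

**Lemma 5.** *The procedure satisfies $\sum_{i\in\mathbf S}\Delta_i\,\mathbb EN_i\ge c\,\Phi$.*

*Proof.* For $v\ge0$, let $\mathbf K_v=\{k:2^{-v-1}<H_k/H\le2^{-v}\}$. Write $L_v=|\mathbf K_v|$ and $Q_v=\sum_{k\in\mathbf K_v}H_k/H$, and restrict all sums to nonempty classes. Then
$$\Phi/H\le2+\sum_vQ_v\,v\log2.$$
If $L_v\ge2^{v/2}$, then $v\log2\le2\log L_v$. Otherwise $Q_v\le2^{-v/2}$, and all such classes together contribute at most $\sum_vv2^{-v/2}\log2<6$. Hence
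$$\Phi\le8H\sum_vQ_v(1+\log L_v).$$
Summing Lemma 4 over the disjoint classes $\mathbf K_v$ proves the claim. ∎

### C.2 Proof of Theorem 1

Assume that $\bar R=\bar R(\pi,\nu)$ is finite. Remove $m-1$ optimal arms from $\nu$, and call the remaining arms *real*. This leaves $\Phi$ unchanged. We build a procedure on the real arms that simulates the removed arms by drawing from $\mathcal N(\mu^\star,1)$.

Fix an integer $M>\max\{\Delta_{\min}^{-2},\,4m\bar R/\Delta_{\min}\}$. An *episode* runs $\pi^{\mathrm{sym}}$ from scratch on all $K$ arms, with fresh rewards and randomness, until some arm has received $M$ pulls in that episode. The procedure stops if this arm is real, and otherwise starts another episode. It is symmetric in the real arms.

The episodes are independent and identically distributed, and each has expected regret at most $\bar R$. The $m$ optimal arms are equally likely to end an episode, so a real arm ends it with probability at least $1/m$. By Wald's identity, the procedure stops almost surely and has expected regret at most $m\bar R$.

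Stopping at a suboptimal arm incurs regret at least $M\Delta_{\min}$. By Markov's inequality, this has probability at most $1/4$. Hence Eq. (6) holds, and Lemma 5 gives $m\bar R\ge c\,\Phi$. ∎

### C.3 Proof of Theorem 2

Run $\pi^{\mathrm{sym}}$, and write $P_k$ for its law under $\nu^k$. Let $\mathbf B$ be the set of the $r$ arms whose gap varies with $k$, and let $N_{\mathbf B}=\sum_{i\in\mathbf B}N_i$.

Under $\nu^\infty$ the regret is finite. The arms pulled infinitely often therefore form, almost surely, a nonempty subset of the $m+r$ optimal arms. By symmetry, a uniformly chosen member of this subset is uniform among those $m+r$ arms. Thus $E=\{N_{\mathbf B}=\infty\}$ satisfies $P_\infty(E)\ge\beta$.

The arms of $\mathbf B$ share one reward law, so we may serve all their pulls from a single stream. Put $\ell=\frac12\log L$ and $s_k=\lfloor4^k\ell\rfloor$. Let $\rho_k$ be the likelihood ratio that lowers the means of the first $s_k$ entries of this stream by $2^{-k}$. The event $\{N_{\mathbf B}>s_k\}$ does not depend on later entries, and it contains $E$. Therefore
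$$P_k(N_{\mathbf B}>s_k)=\mathbb E_\infty[\rho_k\,\mathbb I\{N_{\mathbf B}>s_k\}]\ge\mathbb E_\infty[\rho_k\,\mathbb I\{E\}].$$
By Lemma 2, the average of the right side over $k\in\mathbf K$ is at least $\beta-\sqrt5L^{-1/4}\ge\beta/2$. Finally, $\bar R(\pi,\nu^k)\ge2^k\ell\,P_k(N_{\mathbf B}>s_k)$, which proves the theorem. ∎

## D Regret Upper Bounds of entST

### D.1 Proof of Proposition 1

Eq. (2) gives $\sum_k\delta_k\le1/3$, $\delta_k\ge p_k/6$ and $\delta_{k+1}\ge\delta_k/2$. It follows that
$$1\le\ell_k\le\log(6/p_k),\qquad\ell_{k+j}\le(1+j)\ell_k,\qquad n_k\le9\cdot4^k\ell_k.$$

(i) By Eq. (4), an optimal arm is rejected at level $k$ with probability at most $\exp(-4^{-k}n_k/8)\le\delta_k$. Summing over $k$ proves the claim.

(ii) Write $\Delta=\Delta_i$ and $\kappa=\kappa_i$. For $k\ge\kappa$, the rejection threshold is at most $n_k\Delta/2$. Given entry into level $k$, the arm therefore passes it with probability at most $e^{-n_k\Delta^2/8}\le\exp(-4^{k-\kappa})$. For $j\ge1$, this gives
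$$P(\text{enter level }\kappa+j\mid\text{enter level }\kappa)\le\exp(-4^{j-1})\le2\cdot4^{-j}.\tag{8}$$
For $k\le\kappa$ the claim is trivial.

(iii) We first show that, given entry into level $k$, the expected regret in that level is at most $18\cdot2^k\ell_k$. If $\Delta\le2^{-k}$, it is at most $\Delta n_k\le9\cdot2^k\ell_k$. Otherwise, let $\tau$ be the number of pulls in the level. For $n\ge2^{-k}n_k/\Delta$, Eq. (4) gives $P(\tau>n)\le e^{-n\Delta^2/8}$. Hence
$$\Delta\,\mathbb E\tau\le2^{-k}n_k+\Delta+8/\Delta\le18\cdot2^k\ell_k.$$

By Eq. (8), given entry into level $\kappa$, the expected regret of all later levels is at most
$$18\cdot2^\kappa\ell_\kappa\sum_{j\ge1}2^j(1+j)\exp(-4^{j-1})\le36\cdot2^\kappa\ell_\kappa.$$
Charging this amount to level $\kappa$ and using $\ell_k\le\log(6/p_k)$ completes the proof. ∎

### D.2 Proof of Theorem 3

Call a visit to level $k$ *charged* if it is made by a suboptimal arm $i$ with $\kappa_i\ge k$. Over the whole run, define:

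- $F$, the number of trials in which an optimal arm is rejected;
- $Y_k$, the number of visits to level $k$ by suboptimal arms;
- $Z_k\le Y_k$, the number of charged visits to level $k$.

Let $B$ be the sum of $2^k\log(6/p_k)$ over all charged visits, where $p$ is the budget of the trial making the visit. Each budget is fixed before its trial starts, so Proposition 1(iii) gives $R\le54\,\mathbb EB$.

**Step 1: expected counts.** Given the past, each trial continues forever with probability at least $2m/(3K)$. From any point between trials, the expected number of remaining trials is thus at most $3K/(2m)$. Put
$$h_k=\sum_{i\in\mathbf S}2^k4^{-(k-\kappa_i)^+}=\sum_{i\in\mathbf S}2^{\kappa_i}2^{-|k-\kappa_i|},\qquad x_k=2^kY_k.$$

By Proposition 1, one trial adds at most $m/(3K)$ to $F$, and at most $2h_k/K$ to $x_k$, in conditional expectation. From any point between trials, the expected total future increments of $F$ and $x_k$ are therefore at most $1/2$ and $3h_k/m$. It follows that
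$$\mathbb EF\le\frac12,\qquad\mathbb Ex_k\le\frac{3h_k}m,\qquad\mathbb E[Fx_k]\le\frac{3h_k}m.\tag{9}$$

To see the last bound, expand $Fx_k$ as a sum over pairs of trials. No trial contributes to both factors, so the diagonal vanishes. For each of the two orders of a pair, conditioning on the history through the earlier trial bounds the sum by $\frac12\cdot\frac{3h_k}m$. Since $|h|<\infty$, both $F$ and $|x|$ are finite almost surely.

Similarly, $\mathbb EZ_k\le\frac3{2m}|\{i\in\mathbf S:\kappa_i\ge k\}|$. Together with $\mathbb E(F+1)\le3/2$, this gives
$$\mathbb E\min\{Z_k,F+1\}\le\frac3{2m}\,|\{i\in\mathbf S_m:\kappa_i\ge k\}|.\tag{10}$$

**Step 2: a pathwise bound.** Fix a run, and consider the term $u=F$ of the mixture in Algorithm 1. At all times $c_k\le Y_k+F$ for every $k$, so $|w^F|\le|x|$.

At the start of the trial making the $j$-th charged visit to level $k$, we have $c_k\ge j-1$. For $j\le F+1$, we use $p_k\ge a_k/2$. For $j\ge F+2$, we have $w^F\ne0$ and
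$$p_k\ge2^{-F-2}\,\frac{2^k(j-1-F)}{|x|}.$$

The terms $\log(|x|/(2^kv))$ are nonnegative for $1\le v\le Y_k$. When $Y_k\ge1$, the inequality $Y_k!\ge(Y_k/e)^{Y_k}$ gives
$$2^k\sum_{v=1}^{Y_k}\log\frac{|x|}{2^kv}\le x_k\log\frac{e|x|}{x_k}.$$
Summing over all charged visits, we obtain
$$B\le\sum_k2^k\min\{Z_k,F+1\}\log\frac1{a_k}+|x|\,(\log24+F\log2)+\phi(x).\tag{11}$$

**Step 3: taking expectations.** Let $q$ be as in Eq. (3), and put $\Psi=\sum_kh_k\log(e/q_k)\ge|h|$. We have $h_k\le2\sum_jH_j2^{-|k-j|}$. For every $j$ with $H_j>0$, we also have
$$\log(e/q_k)\le\log(eH/H_j)+\log3+|k-j|\log2.$$
Since $\sum_{v\in\mathbb Z}2^{-|v|}=3$ and $\sum_{v\in\mathbb Z}|v|2^{-|v|}=4$,
$$\Psi\le6\Phi+2(3\log3+4\log2)H\le19\,\Phi.$$

By Eqs. (1) and (9), $\mathbb E\phi(x)\le3\Psi/m$. Substituting Eqs. (9) and (10) into Eq. (11) now yields
$$R\le\frac Cm\,(\Phi+A),\qquad\text{where }A=\sum_{i\in\mathbf S_m}\sum_{k\le\kappa_i}2^k\log\frac1{a_k}.$$

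**Step 4: the two priors.** If $a=q$, then $A\le\Psi\le19\Phi$, which proves (ii). For the prior in (i) and $k\le\kappa_i$,
$$\log(1/a_k)\le\log3+2\log\bigl(1+|\kappa_i-\kappa(\varepsilon)|\bigr)+2(\kappa_i-k).$$
Moreover, $2^{\kappa_i}\le2/\Delta_i$ and $|\kappa_i-\kappa(\varepsilon)|\le1+|\log_2(\Delta_i/\varepsilon)|$. Summing over $k\le\kappa_i$ with weights $2^k$ gives $A\le C\Lambda_\varepsilon$, which proves (i). ∎

## E Details on the Worked Instances

For Instance 1, $\Phi=(K-1)/\Delta$ and $\mathbf S_m$ has one element, so the bound follows from Theorem 3(i).

**Proof of Corollary 2.** The lower bound follows from Theorem 1 and the staircase with $L=\lfloor\log_2K\rfloor$.

For the upper bound, let $k^\star$ be the largest occupied scale, so that $H>2^{k^\star-1}$. Draw $k$ with probability $H_k/H$, and put $V=k^\star-k$. Then $P(V\ge v)\le2K2^{-v}$, and hence $\mathbb EV\le\log_2K+3$. Applying Eq. (1) with the budget $\frac13(1+|k^\star-k|)^{-2}$, followed by Jensen's inequality, gives
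$$\Phi/H\le1+\log3+2\log(4+\log_2K).$$
Theorem 3(ii) completes the proof. ∎

**Proof of Corollary 3.** If $\Delta\le T^{-1/2}$, then $\Delta R_T\le T\Delta^2\le1$. Otherwise, Theorem 3(i) with $\varepsilon=1$ gives $\Delta R_T\le C\log(2+\log_2T)$.

For the lower bound, repeat Appendix C.3 with $m=r=1$, no further arms, and $\mathbf K=\{0,\dots,L-1\}$, where $L=\lfloor\frac14\log_2T\rfloor$. Replace $N_{\mathbf B}$ by $N_{\mathbf B}(T)$, and $E$ by $\{N_{\mathbf B}(T)\ge T/2\}$. Symmetry gives $P_\infty(E)\ge1/2$. For large $T$ we have $s_k\le\ell\sqrt T<T/2$, so $E$ still implies $N_{\mathbf B}(T)>s_k$. The same argument shows that some gap and ordering have $\Delta R_T\ge\frac18\log L$. ∎

## F Discussions

**Satisficing.** Appendix D uses the optimality of an arm only through the fact that its deficit has nonpositive mean. Theorem 3 therefore remains valid when $\mu^\star$ is replaced by a target $\theta\le\max_i\mu_i$. The gaps become $\Delta_i=(\theta-\mu_i)^+$, and $m$ counts the arms that meet the target. Unlike the constant bound of Michel et al. (2023), the resulting bound does not depend on the margin by which the best arm exceeds the target.

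## G Limitations

**The adaptation cost.** By Theorem 3(ii), a policy designed for one instance can avoid the term $\Lambda_\varepsilon/m$ there. This term therefore has no instance-wise lower bound. Theorem 2 establishes its necessity along families in which the smallest gaps shrink together.

**Assumptions and constants.** The lower bounds assume Gaussian rewards, and we have not optimized the universal constants. The upper bounds require the supplied value to be attainable. If it exceeds every mean, every trial eventually ends and Theorem 3 does not apply.
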